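# EXACT ASYMPTOTIC PRECISION FOR LOCALIZING A SMALL LOW-RANK QUADRATIC CHANGE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A change in the interactions of $d$ variables can be located by learning a quadratic contrast and tracking its mean. We compute how much signal the best learned contrast retains, and show that this number determines the optimal error over all estimators. We treat one change in $n\gg d\log^4d$ independent observations with bounded densities on a cube. The degree-two jump has rank $r=o(d)$ and Frobenius norm $\kappa=o(1/\log n)$.

For densities close to uniform and every jump spectrum separated from the spectral threshold, the retained signal is an explicit function $\rho$ of that spectrum. Consistent localization is possible exactly when $n\rho^2\to\infty$. The local asymptotic minimax squared error is then $16\zeta(3)\rho^{-4}$, and an estimator that knows neither rank nor spectrum comes arbitrarily close to it.

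Over all densities bounded by a fixed $L>1$, with $r\to\infty$ and $n\kappa^2\asymp rd$, the minimax error drops by a factor of order $d/r$ at a threshold that does not depend on $L$. Below the threshold we find the exact minimax constant, which is also free of $L$. There the change is located consistently although, in the worst case, no learned contrast retains a fixed fraction of the jump.

## 1 INTRODUCTION

A change spread over many weak interactions becomes visible once those interactions are added with the right weights. The weights must be learned, and part of the signal is lost in learning them. Anonymous (2027) studies this loss for densities bounded by $L$ whose degree-two coefficient matrix jumps by a matrix of rank $r$ and Frobenius norm $\kappa$. Under a condition that requires $n\kappa^2\gtrsim Lrd\log n$, rank truncation retains half of the jump and gives localization error of order $\kappa^{-2}$.

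That result leaves three questions. How much signal can be retained? Can a method that does not use a scalar contrast do better? What precision is possible when the direction cannot be learned?

We answer them for one small change in independent data, with $r=o(d)$, $n\gg d\log^4d$ and $\kappa\log n\to0$. Let the change occur near time $\tau n$, put $N=n\tau(1-\tau)$, and let $\theta_a$ be the eigenvalues of the jump multiplied by $\sqrt{2N/d}$. Define

$$
\rho^2=\frac{J}{2N},\qquad
J=d\sum_{|\theta_a|>1}\Big(\theta_a-\frac1{\theta_a}\Big)^2+\sum_{|\theta_a|,|\theta_b|<1}\frac{\theta_a\theta_b}{1-\theta_a\theta_b}. \tag{1}
$$

The first sum comes from components strong enough to create outlying eigenvalues in the matrix CUSUM. The second comes from components that create none. These tilt all the bulk eigenvectors slightly, and a contrast using the whole spectrum can add up the tilts.

Within this regime we prove three results.

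- For near-uniform densities and any spectrum bounded away from $\pm1$, localization is possible exactly when $J\to\infty$. It is then as hard as for a scalar Gaussian mean shift of size $\rho$, including the constant. An adaptive estimator approaches this bound and has a pivotal limit law.
- Over all densities bounded by $L$, let $r\to\infty$ and $2N\kappa^2/(rd)\to\lambda$. The minimax error has order $\kappa^{-2}$ for $\lambda>1$ and order $(d/r)\kappa^{-2}$ for $0<\lambda<1$. In the second case we obtain the exact constant.
- When all $|\theta_a|$ stay below one and $J\to\infty$, every contrast of rank $o(d)$ retains only $o(\rho)$ in the worst case. A low-rank change then calls for a high-rank contrast.

### 1.1 Relation to projection methods and spiked matrices

Learned projections are used for mean changes by Wang & Samworth (2018) and for covariance changes by Wang et al. (2021). We take the model, the feature matrix and the separation of learning from evaluation from Anonymous (2027). These papers give rates when a direction can be estimated. Gerber & Polyanskiy (2024) show, for several nonparametric classes, that a batch can be classified without estimating the two distributions. Our subcritical regime is a low-rank instance of that phenomenon. The scalar limit experiment is due to Ibragimov & Has'minskii (1981), and its risk $16\zeta(3)$ to Rubin & Song (1995).

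The threshold $|\theta|=1$ is the transition of Baik et al. (2005). The first sum in (1) reflects the outlier overlaps of Benaych-Georges & Nadakuditi (2011). Its filter is the sublinear-rank denoiser of Pourkamali et al. (2024), which builds on Bun et al. (2016). The second sum is invisible at the leading order of the denoising risk, yet it determines the localization error below the threshold. Related series govern weak detection of a single spike (Onatski et al., 2013; El Alaoui et al., 2017). Fitting spectral weights on held-out data follows Lam (2016).

Our converse uses the $\chi^2$ characterization of less noisy channels (Makur & Polyanskiy, 2018), a Schwinger–Dyson identity on the orthogonal group (see Collins et al., 2009), and a perturbation argument in the spirit of Montanari (2008). We prove the versions needed.

## 2 LEARNING A CONTRAST FROM THE WHOLE SPECTRUM

### 2.1 Represent the change and rescale its spectrum

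Let $\mu$ be uniform on $[-1,1]^d$, and write $\tilde x=(1,\sqrt3x_1,\dots,\sqrt3x_d)$, indexed by $0,\dots,d$. The feature matrix is

$$
H_{00}(x)=1,\qquad H_{jj}(x)=\tfrac{\sqrt5}{2}(3x_j^2-1)\ \ (j\ge1),\qquad H_{ij}(x)=\tilde x_i\tilde x_j/\sqrt2\ \ (i\ne j).
$$

For symmetric $V$ put $g_V(x)=\langle H(x),V\rangle$, using the Frobenius product. We write $\|\cdot\|$ for the operator norm. We use the following facts from Anonymous (2027, Propositions A.1 and B.2). The map $V\mapsto g_V$ is an isometry onto the polynomials of degree at most two in $L^2(\mu)$, and $\|H(x)\|_{\rm F}\le3d$. For a density $f\le L$ relative to $\mu$ and $\|V\|_{\rm F}=1$,

$$
\mathbb E_fg_V^2\le L,\qquad \mathbb E_f\,e^{u(g_V-\mathbb E_fg_V)}\le e^{Cu^2}\quad(|u|\le c), \tag{2}
$$

where $c,C$ depend only on $L$.

The observations $X_1,\dots,X_n$ are independent. They have density $f_0\le L$ up to time $\eta$ and density $f_1\le L$ afterwards, with $L>1$ fixed. Set

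$$
D=\mathbb E_{f_1}H-\mathbb E_{f_0}H,\qquad \kappa=\|D\|_{\rm F},\qquad \operatorname{rank}D\le r,\qquad \beta=\max_j\|f_j-1\|_{L^2(\mu)}.
$$

Note that $D_{00}=0$. All limits are taken as $n\to\infty$ with

$$
r=o(d),\qquad d\log^4d=o(n),\qquad \kappa\log n\to0. \tag{3}
$$

Fix $\tau\in(0,1)$ and put $N=n\tau(1-\tau)$. The *jump spectrum* consists of the nonzero eigenvalues $\theta_a$ of $\Theta=\sqrt{2N/d}\,D$. It is *separated* if, for a fixed $\epsilon\in(0,1/2)$,

$$
\big||\theta_a|-1\big|\ge2\epsilon\quad\text{for all }a. \tag{4}
$$

The eigenvalues may have either sign, tend to zero, or diverge. Write $J_{\rm out}$ for the first term of $J$ in (1), and $s_k=\sum_{|\theta_a|<1}\theta_a^k$. Then $J=J_{\rm out}+\sum_{k\ge1}s_k^2$. Under (4),

$$
|s_k|\le(1-2\epsilon)^{k-2}s_2\ \ (k\ge2),\qquad \sum_{|\theta_a|>1}|\theta_a|\le C\sqrt{rJ/d},\qquad \|\Theta\|_{\rm F}^2\le\sqrt J+CJ/d. \tag{5}
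$$

Also $\sum_ks_k^2\le Cr\|\Theta\|_{\rm F}^2$. Hence $\rho\le C\kappa$, and $\rho\le C\kappa\sqrt{r/d}$ when all $|\theta_a|<1$.

### 2.2 Estimate the direction outside an isolating window

For disjoint index sets $A,B$, let $\bar H_A,\bar H_B$ be the feature averages and define the CUSUM

$$
Y(A,B)=\sqrt{\frac{2|A||B|}{d(|A|+|B|)}}\;(\bar H_B-\bar H_A).
$$

The estimator has one tuning parameter, a large integer $K$.

**Window.** Draw $\upsilon$ uniformly from $[0,1]$ and take the grid points $t=(j+\upsilon)/K$ in $[3/K,1-3/K]$. Let $Y_t$ compare the indices $i\le tn$ with the indices $i>tn$. Let $Y_t^{\rm o}$ and $Y_t^{\rm e}$ do the same using only odd or only even indices. Choose $\hat t$ to maximize

$$
|\operatorname{tr}Y_t|+\langle Y_t^{\rm o},Y_t^{\rm e}\rangle+d\,(\|Y_t\|-2-1/K)_+ . \tag{6}
$$

The window is $\mathcal W=\{i:|i/n-\hat t|\le2/K\}$.

**Direction.** Outside the window, hold out every $K$th observation and use the rest as a pilot. Let $Y$ and $Y'$ be the pilot and held-out CUSUMs comparing the two sides of the window. The *rational filters* are the real and imaginary parts of $y\mapsto(y-z_k)^{-1}$, where $z_k=\mathrm i(1+1/k)$ and $k\le K$. The real parts are odd functions. The *outlier filter* is

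$$
\xi_K(y)=\xi(y)\min\{1,(K(|y|-2)-1)_+\},\qquad \xi(y)=\operatorname{sign}(y)\sqrt{(y^2-4)_+}.
$$

Apply these $2K+1$ functions to $Y$, set each $(0,0)$ entry to zero, and let $\Pi$ project onto the span of the resulting matrices. The learned direction is $\hat V=\Pi Y'/\|\Pi Y'\|_{\rm F}$, taken to be zero if $\Pi Y'=0$.

### 2.3 Localize with the window observations

Let $\hat\nu_0,\hat\nu_1$ be the held-out averages of $g_{\hat V}$ on the left and right, and put $\hat\rho=\hat\nu_1-\hat\nu_0$. Report

$$
\hat\eta=\frac{\sum_{t\in\mathcal W}t\,e^{\ell(t)}}{\sum_{t\in\mathcal W}e^{\ell(t)}},\qquad
\ell(t)=-\hat\rho\sum_{i\in\mathcal W,\ i\le t}\Big(g_{\hat V}(X_i)-\frac{\hat\nu_0+\hat\nu_1}2\Big). \tag{7}
$$

## 3 FROM THE JUMP SPECTRUM TO LOCALIZATION ERROR

Let $\mathbb B$ be two-sided Brownian motion and define

$$
\mathcal Z=\frac{\int u\,e^{\mathbb B(u)-|u|/2}\,du}{\int e^{\mathbb B(u)-|u|/2}\,du}.
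$$

Rubin & Song (1995) proved that $\mathbb E\mathcal Z^2=16\zeta(3)$. As usual in local asymptotic minimax theory, we truncate the squared loss at $M^2$ and let $M\to\infty$ last.

### 3.1 The exact error for a given spectrum

**Theorem 3.1 (Exact localization error).** *Consider a sequence of jump spectra satisfying (3) and (4). Let $\mathcal F$ be the set of pairs $(f_0,f_1)$ with this spectrum and $\|f_j-1\|_\infty\le C_0\kappa\log n$, where $C_0$ is a large universal constant.*

*(a) If $J\to\infty$, then*

$$
\liminf_{M\to\infty}\ \liminf_{n\to\infty}\ \inf_{\tilde\eta}\ \sup_{\substack{(f_0,f_1)\in\mathcal F\\ 0\le\eta-\lceil\tau n\rceil\le M/\rho^2}}\mathbb E\min\{\rho^4(\tilde\eta-\eta)^2,M^2\}\ \ge\ 16\zeta(3),
$$

*where the infimum is over all estimators.*

*(b) Suppose $J\to\infty$. For $\delta\in(0,1)$ and fixed $K\ge K_0(\delta,\epsilon,\tau)$, along every sequence of models with this spectrum, $\beta\to0$ and $\eta/n\to\tau$,*

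$$
\mathbb P\{\hat\rho\ge(1-\delta)\rho\}\to1,\qquad \hat\rho^{\,2}(\hat\eta-\eta)\Rightarrow\mathcal Z .
$$

*In particular, the limiting maximal risk of $\hat\eta$ in (a) is at most $(1-\delta)^{-4}\,16\zeta(3)$.*

*(c) If $J$ is bounded, then for every sufficiently small $c>0$ and all large $n$, every estimator errs by at least $cn/3$ with probability at least $1/4$ for some pair in $\mathcal F$ and some $0\le\eta-\lceil\tau n\rceil\le cn$.*

Thus reduction to one scalar contrast loses nothing in this minimax sense, even in the constant. The limit in (b) is pivotal. It gives asymptotically exact confidence intervals without deciding which components lie above the threshold. Appendix C proves (b), and Appendix E proves (a) and (c).

### 3.2 A discontinuous transition over all bounded densities

We next drop closeness to the uniform density. Fix $\tau<1/2$. Let $\mathcal P$ contain all models with

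$$
f_0,f_1\le L,\qquad \operatorname{rank}D\le r,\qquad \|D\|_{\rm F}\ge\kappa,\qquad \min(\eta,n-\eta)\ge\tau n .
$$

This is the independent one-change class of Anonymous (2027). Here $\kappa$ is a lower bound on the jump, and (4) is not assumed.

**Theorem 3.2 (Minimax transition).** *Assume (3), $r\to\infty$, and $2N\kappa^2/(rd)\to\lambda\in(0,\infty)$.*

*(a) If $\lambda<1$, put*

$$
\rho_*^2=\kappa^2\,\frac rd\,\frac{\lambda}{1-\lambda^2},\qquad \mathfrak R_M=\inf_{\tilde\eta}\sup_{\mathcal P}\mathbb E\min\{\rho_*^4(\tilde\eta-\eta)^2,M^2\}.
$$

*Then $\lim_M\liminf_n\mathfrak R_M=\lim_M\limsup_n\mathfrak R_M=16\zeta(3)$.*

*(b) If $\lambda>1$, some estimator has error $O_P(\kappa^{-2})$ uniformly over $\mathcal P$, and none has error $o_P(\kappa^{-2})$ uniformly.*

The error in (a) has order $n/r^2$, so localization is consistent on both sides of the threshold. The upper bounds use a variant of the estimator that knows $r$, described in Appendix C.3. Lemma B.3 explains why $L$ is absent from (a): a fixed bounded density cannot inflate the variance of a contrast built from an odd function of the bulk.

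### 3.3 Why rank truncation fails below the threshold

**Theorem 3.3 (Limits of direction learning).** *Assume (3), (4) and $J\to\infty$, and let $\eta=\lceil\tau n\rceil$ be known. There is a prior on $\mathcal F$ under which every data-dependent symmetric $\tilde V$ with $\|\tilde V\|_{\rm F}\le1$ satisfies*

$$
\mathbb E\langle D,\tilde V\rangle\le(1+o(1))\rho .
$$

*If all $|\theta_a|<1$ and $\operatorname{rank}\tilde V\le r'$ for a deterministic $r'=o(d)$, then $\mathbb E|\langle D,\tilde V\rangle|=o(\rho)$.*

Below the threshold, the best contrast therefore retains a fraction $O(\sqrt{r/d})$ of the jump. A low-rank contrast retains a vanishing fraction even of that amount. Appendix E gives the proof.

## 4 DISCUSSION AND CONCLUSION

Formula (1) gives both the largest learnable signal and the scalar signal size of an equally hard localization problem. For a flat spectrum with balanced signs, the retained fraction $\rho/\kappa$ is $1-1/\lambda$ above the threshold and $\sqrt{(r/d)\lambda/(1-\lambda^2)}$ below it. A constant-factor increase in sample size can therefore reduce the error by a factor of order $d/r$.

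The results concern one change and independent data, so they do not replace the multiple-change and dependent-data guarantees of Anonymous (2027). They do not cover the critical window $|\theta_a|\to1$ or ranks proportional to $d$. Above the threshold, the exact constant is proved only for near-uniform densities. The theory is asymptotic and gives no explicit value of $K_0$.

## A THE CUSUM NOISE UNDER A DENSITY BOUND

Constants may depend on fixed parameters. In expressions such as $C/K$, $C\delta$ and $O(\delta+1/K)$, they depend on neither $K$ nor $\delta$. Appendices A and B use only the first two conditions in (3).

Let $\sigma$ be the semicircle law on $[-2,2]$, write $\sigma(h)=\int h\,d\sigma$, and put $m(z)=\int(y-z)^{-1}d\sigma(y)$. For $\operatorname{Im}z>0$, this is the root of $m^2+zm+1=0$ with positive imaginary part. The rational filters, taken over all $k$, span a dense subspace of $C_0(\mathbb R)$. Indeed, a finite signed measure annihilating them has a Stieltjes transform whose zeros accumulate at $\mathrm i$.

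Call a sequence of random symmetric matrices $W$ *regular* if $\|W\|\le2+o_P(1)$ and

$$
\|U^\top h(W)U-\sigma(h)I\|=o_P(1)
$$

for every continuous $h$ and every deterministic $U$ with $o(d)$ orthonormal columns. For bounded continuous $h$, regularity implies

$$
\sup_{|u|=1}\mathbb E|u^\top h(W)u-\sigma(h)|\to0. \tag{8}
$$

The empirical spectral law of $W$ then tends to $\sigma$. By interlacing, so does that of any perturbation of rank $o(d)$.

A *CUSUM noise* is $Y(A,B)-\mathbb EY(A,B)$ for deterministic sets of size at least $cn$. It has the form

$$
W=\sum_iZ_i,\quad Z_i=\sqrt{2/d}\;w_i\big(H(X_i)-\mathbb EH(X_i)\big),\quad \sum w_i=0,\quad\sum w_i^2=1,\quad|w_i|\le C/\sqrt n .
$$

**Lemma A.1 (Regularity up to a bounded error).** *For every CUSUM noise $W$ there is a regular $W^\circ$ with $\|W-W^\circ\|_{\rm F}=O_P(\beta)=O_P(1)$. If $\beta\to0$, then $W$ itself is regular.*

*Proof.* **Whitening.** Let $\Sigma_j=\mathbb E_{f_j}\tilde X\tilde X^\top$. The isometry gives $\|\Sigma_j-I\|_{\rm F}\le C\beta$, and $\beta\le\sqrt L$. For unit $v$, the affine function $v\cdot\tilde x$ has norm one in $L^2(\mu)$. The degree-one case of Carbery & Wright (2001) gives $\mu(|v\cdot\tilde x|\le t)\le Ct$. Taking $t=1/(2CL)$ shows that $\Sigma_j\succeq cI$.

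For $X_i\sim f_j$, put $Z_i^\circ=\Sigma_j^{-1/2}Z_i\Sigma_j^{-1/2}$ and $x_i^\circ=\Sigma_j^{-1/2}\tilde X_i$, and let $W^\circ=\sum Z_i^\circ$. The matrix $\sqrt2H(x)-\tilde x\tilde x^\top$ is diagonal with bounded entries, so

$$
Z_i^\circ=w_id^{-1/2}(x_i^\circ x_i^{\circ\top}+B_i),\qquad\|B_i\|\le C .
$$

We have $\mathbb Ex_i^\circ x_i^{\circ\top}=I$ and $|x_i^\circ|^2\le Cd$. Because $f_j\le L$, linear forms in $x_i^\circ$ are sub-Gaussian and $\operatorname{Var}(x_i^{\circ\top}Ax_i^\circ)\le C\|A\|_{\rm F}^2$. For deterministic complex $A$ and $v$ of bounded norm, it follows that

$$
\|Z_i^\circ\|\le C|w_i|\sqrt d,\qquad|Z_i^\circ v|\le C|w_i|(1+|x_i^\circ\cdot v|),\qquad
\Big\|\mathbb EZ_i^\circ AZ_i^\circ-w_i^2\frac{\operatorname{tr}A}dI\Big\|\le\frac{Cw_i^2}{\sqrt d}. \tag{9}
$$

For the last bound, test against two unit vectors. Replacing $x_i^{\circ\top}Ax_i^\circ$ by $\operatorname{tr}A$ costs $O(\sqrt d)\,w_i^2/d$, as does each term containing $B_i$.

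**The norm.** We use the following bound of Brailovskaya & van Handel (2024, Section 2.3). Let $X$ be a sum of independent centered symmetric matrices of order $p$ and norm at most $R$. Put $\varsigma^2=\|\mathbb EX^2\|$ and $v^2=\sup_{\|A\|_{\rm F}\le1}\operatorname{Var}\langle X,A\rangle$. With probability at least $1-2pe^{-t}$,

$$
\|X\|\le2\varsigma+C\big\{(v\varsigma)^{1/2}(\log p)^{3/4}+vt^{1/2}+R^{1/3}\varsigma^{2/3}t^{2/3}+Rt\big\}.
$$

For $W^\circ$, (2) and (9) give $\varsigma\to1$, $v^2\le C/d$ and $R\le C\sqrt{d/n}$. Take $t=2\log(d+1)$. Since $d\log^4d=o(n)$, we get $\|W^\circ\|\le2+o_P(1)$. The same bound holds for the partial sum $W_j^\circ$ over observations with density $f_j$. As $W=\sum_j\Sigma_j^{1/2}W_j^\circ\Sigma_j^{1/2}$, this proves $\|W-W^\circ\|_{\rm F}=O_P(\beta)$.

**Concentration.** Fix $z$ with $\operatorname{Im}z>0$. Let $G=(W^\circ-z)^{-1}$, and let $G_i$ omit $Z_i^\circ$. Then

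$$
G=G_i-G_iZ_i^\circ G_i+G_iZ_i^\circ GZ_i^\circ G_i. \tag{10}
$$

For a real unit vector $u$, this gives $|u^\top(G-G_i)u|\le C(nd)^{-1/2}(1+|x_i^\circ\cdot G_iu|^2)$. The matrix $G_i$ does not depend on $X_i$. The Doob martingale differences of $u^\top Gu$ therefore have conditional $k$th absolute moments at most $k!\,(C/\sqrt{nd})^k$. Bernstein's inequality yields

$$
\mathbb P\{|u^\top(G-\mathbb EG)u|>t\}\le4e^{-cdt^2}\qquad(0<t\le1). \tag{11}
$$

In particular, $\bar m=d^{-1}\operatorname{tr}G$ concentrates around its mean.

**The mean.** Multiply (10) by $Z_i^\circ$ and take expectations. The first term vanishes. By (9), the third has operator norm $O(|w_i|^3\sqrt d)=o(w_i^2)$. Since $\|G-G_i\|=o(1)$, the second is $-w_i^2\,\mathbb E[\bar mG]+o(w_i^2)$. Summing over $i$ gives

$$
I+z\,\mathbb EG=\mathbb EW^\circ G=-(\mathbb E\bar m)\,\mathbb EG+o(1)
$$

in operator norm. Taking traces shows that $\mathbb E\bar m\to m(z)$, and then $\|\mathbb EG-m(z)I\|\to0$.

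Apply (11) on a $1/4$-net of the unit sphere in the range of $U$, which has $e^{o(d)}$ points. This proves the regularity limit for resolvents. Density of the rational filters and the norm bound extend it to continuous $h$. □

Spectra with many tiny eigenvalues require a finer estimate, whose error involves the Frobenius norm in place of the nuclear norm.

**Lemma A.2 (Weighted traces).** *Fix $z$ with $\operatorname{Im}z>0$. For deterministic complex symmetric $A$,*

$$
\operatorname{tr}A(W-z)^{-1}=(m(z)+o(1))\operatorname{tr}A+O_P(\|A\|_{\rm F}).
$$

*The same holds for $W^\circ$.*

*Proof.* Take $\|A\|_{\rm F}=1$ and put $F(M)=\operatorname{tr}A(M-z)^{-1}$. Let $f_{(i)}$ be the density of $X_i$, and write $T_i(x)=\sqrt{2/d}\,w_iH(x)$. For $t\in[0,1]$, give $X_i$ the density $1+t(f_{(i)}-1)\le L$ and set

$$
W_t=\sum_iT_i(X_i)-t\sum_i\int(f_{(i)}-1)T_i\,d\mu .
$$

Then $W_1$ has the law of $W$, because $\sum w_i=0$. Let $G$, $G_i$ and $G_x$ be the resolvents of $W_t$, of $W_t^{(i)}=W_t-T_i(X_i)$, and of $W_t^{(i)}+T_i(x)$. If $x$ has density at most $L$ and is independent of $G_i$, the rank-one-plus-diagonal form of $H$ gives

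$$
\mathbb E\|AG_iT_i(x)\|_{\rm F}^2\le Cw_i^2\big(\mathbb E|AG_i\tilde x|^2+1/d\big)\le Cw_i^2. \tag{12}
$$

With $T=T_i(X_i)$,

$$
F(W_t)-F(W_t^{(i)})=-\operatorname{tr}(G_iAG_iT)+\operatorname{tr}(AG_iTGTG_i).
$$

By (2), (12) and $\|T\|_{\rm F}\le C|w_i|\sqrt d$, its second moment is at most $C(w_i^2/d+w_i^4d)$. The Efron–Stein inequality gives $\operatorname{Var}F(W)\le C(1/d+d/n)$.

For the mean, differentiation gives

$$
\frac d{dt}\mathbb EF(W_t)=\sum_i\mathbb E\int(f_{(i)}-1)\Psi_i\,d\mu,\qquad \Psi_i(x)=F(W_t^{(i)}+T_i(x))+\operatorname{tr}(GAG\,T_i(x)).
$$

The derivative $\partial_jH$ has bounded entries and is supported on row and column $j$. Hence $|\nabla\Psi_i(x)|\le C|w_i|\,\|GAG-G_xAG_x\|_{\rm F}$. Moreover,

$$
G_xAG_x-G_iAG_i=-G_xT_i(x)G_iAG_x-G_iAG_iT_i(x)G_x ,
$$

and $G=G_{X_i}$. Thus (12) gives $\mathbb E\int|\nabla\Psi_i|^2d\mu\le Cw_i^4$. The cube satisfies the Poincaré inequality $\operatorname{Var}_\mu\Psi\le\int|\nabla\Psi|^2d\mu$. By Cauchy–Schwarz, the derivative in $t$ has modulus at most $C\beta\sum w_i^2\le C$.

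At $t=0$, invariance under signed permutations of the coordinates gives $\mathbb EG=\operatorname{diag}(a,b,\dots,b)$. Lemma A.1 gives $b\to m(z)$. Hence $\mathbb EF(W_0)=(m(z)+o(1))\operatorname{tr}A+O(1)$. Finally, the resolvents of $W$ and $W^\circ$ differ by $O_P(1)$ in Frobenius norm. □

## B SIGNAL RETAINED BY SPECTRAL FILTERS

In this appendix $Y=\Theta+W$, where $\Theta=U\Lambda U^\top$ is any deterministic symmetric matrix of rank at most $r$, with eigenvalues $\theta_a$. Separation is not assumed. Put $\chi(\theta)=\theta+1/\theta$ for $\theta\ge1$ and $\chi(\theta)=2$ otherwise.

**Lemma B.1 (Outliers).** *Let $W$ be regular and fix $\delta>0$.*

*(a) Uniformly over unit eigenvectors $v$ of $Y$ with eigenvalue $|y|\ge2+\delta$, we have $v^\top\Theta v=(1+o_P(1))\xi(y)$.*

*(b) List all eigenvalues of $Y$ and $\Theta$ in decreasing order. Then $\max(y_a,2)=(1+o_P(1))\chi(\theta_a)$ uniformly in $a$. The same holds for $-Y$ and $-\Theta$.*

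*Proof.* We follow the finite-rank argument of Benaych-Georges & Nadakuditi (2011). Let $\gamma(y)=\int(y-x)^{-1}d\sigma(x)=(y-\xi(y))/2$. The functions $x\mapsto(1-x/y)^{-1}$ and their squares, for $|y|\ge2+\delta$, form a relatively compact subset of $C[-2-\delta/2,2+\delta/2]$. Regularity therefore gives, uniformly in $y$,

$$
Q(y):=U^\top(y-W)^{-1}U=\gamma(y)(I+o_P(1)),\qquad U^\top(y-W)^{-2}U=-\gamma'(y)(I+o_P(1)).
$$

An eigenvector satisfies $v=(y-W)^{-1}Uq$ with $q=\Lambda U^\top v$. Thus $1=-\gamma'(y)|q|^2(1+o_P(1))$ and $v^\top\Theta v=\gamma(y)|q|^2(1+o_P(1))$. Since $-\gamma/\gamma'=\xi$, part (a) follows.

For $y\ge2+\delta$, the number of eigenvalues of $Y$ above $y$ equals the number of eigenvalues of $Q(y)^{1/2}\Lambda Q(y)^{1/2}$ above one. By Ostrowski's theorem on congruences, the eigenvalues of this matrix are $\theta_a\gamma(y)(1+o_P(1))$. Now $\gamma(\chi(\theta))=1/\theta$ for $\theta\ge1$, and $y\gamma(y)$ decreases. Taking $y=(1+\delta)\chi(\theta_a)$ gives $y_a\le y$. Taking $y=\chi(\theta_a)/(1+\delta)$ gives $y_a>y$ whenever this $y$ is at least $2+\delta$. As $\delta$ is arbitrary, (b) follows. □

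If $2+2/K<\chi(1+\epsilon)$, the lemma gives, for regular $W$,

$$
\langle\Theta,\xi_K(Y)\rangle\ge(1-o_P(1))\|\xi_K(Y)\|_{\rm F}^2,\qquad
\|\xi_K(Y)\|_{\rm F}^2\ge(1-o_P(1))\sum_{|\theta_a|\ge1+\epsilon}(\theta_a-1/\theta_a)^2 . \tag{13}
$$

Also, $\xi_K(Y)$ has rank at most $r$ with probability tending to one.

Let $u_k$ be the orthonormal polynomials of $\sigma$, so that $\sum_{k\ge0}\theta^ku_k(y)=(1-\theta y+\theta^2)^{-1}$. Let $\sigma_\theta$ be the spectral measure at the first site of the half-line Jacobi matrix with off-diagonal entries one and diagonal $(\theta,0,0,\dots)$. Its Stieltjes transform is $m/(1+\theta m)$. It is supported on $[-2,2]$, apart from an atom at $\theta+1/\theta$ when $|\theta|>1$. For $|\theta|<1$, its density relative to $\sigma$ is $(1-\theta y+\theta^2)^{-1}$. Its moments are polynomials in $\theta$, so $\sigma_\theta(u_k)=\theta^k$ for every real $\theta$.

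**Lemma B.2 (The bulk).** *Let $W$ be a CUSUM noise. Fix $\epsilon\in(0,1/2)$, $k_0\ge2$ and $\delta\in(0,1)$. Put*

$$
s_k=\sum_{|\theta_a|<1+\epsilon}\theta_a^k,\qquad s_+=\sum_{|\theta_a|\ge1+\epsilon}|\theta_a| .
$$

*For all large $K$, the span of the rational filters contains fixed functions $h_1,\dots,h_{k_0}$, with $h_k$ odd for even $k$, such that with probability tending to one*

$$
\big|d^{-1}\langle h_k(Y),h_l(Y)\rangle-\mathbf 1_{k=l}\big|\le C\delta,
$$
$$
|\langle\Theta,h_k(Y)\rangle-s_k|\le C\delta(|s_1|+s_2)+Cs_++O_P(\|\Theta\|_{\rm F}).
$$

*The constant $C$ depends only on $k_0$, and $\|h_k\|_\infty\le C$.*

*Proof.* Multiply $u_{k-1}$ by an even continuous cutoff equal to one on $[-3,3]$. Choose $h_k$ of the same parity within uniform distance $\delta$ of the product. The first bound follows from the semicircle law for $Y$.

Fix $z=z_j$ and write $m=m(z)$. Replacing $W$ by $W^\circ$ changes $\operatorname{tr}\Theta(Y-z)^{-1}$ by $O_P(\|\Theta\|_{\rm F})$. Write $Q=U^\top(W^\circ-z)^{-1}U=mI+E$, with $\|E\|=o_P(1)$, and put $R=(I+m\Lambda)^{-1}$. Since $\operatorname{Im}m>0$, we have $|1+m\theta|\ge c(1+|\theta|)$ for real $\theta$. The resolvent identity and the factorization $(I+\Lambda Q)^{-1}=(I+R\Lambda E)^{-1}R$ give

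$$
\begin{aligned}
\operatorname{tr}\Theta(\Theta+W^\circ-z)^{-1}&=\operatorname{tr}\{I-(I+\Lambda Q)^{-1}\}\\
&=\operatorname{tr}(I-R)+\operatorname{tr}(R^2\Lambda E)+O(\|E\|^2\|R\Lambda\|_{\rm F}^2).
\end{aligned}
$$

Both $\|R\Lambda\|_{\rm F}^2$ and $|\operatorname{tr}R^2\Lambda|$ are $O(|s_1|+s_2+s_+)$. Apply Lemma A.2 to the middle term with $A=UR^2\Lambda U^\top$. Since $\operatorname{tr}(I-R)=\sum_a\theta_am/(1+\theta_am)$, linearity gives

$$
\langle\Theta,h_k(Y)\rangle=\sum_a\theta_a\sigma_{\theta_a}(h_k)+o_P(|s_1|+s_2+s_+)+O_P(\|\Theta\|_{\rm F}).
$$

Terms with $|\theta_a|\ge1+\epsilon$ contribute at most $Cs_+$. For the others, $\sigma_{\theta_a}$ is supported in $[-3,3]$. Put $e=h_k-u_{k-1}$. Then $|\sigma_\theta(e)-\sigma(e)|\le C\delta|\theta|$, by the density formula when $|\theta|\le1/2$ and by $|e|\le\delta$ otherwise. These terms therefore sum to $s_k+\sigma(e)s_1+O(\delta s_2)$. □

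**Lemma B.3 (Odd bulk contrasts have unit variance).** *Let $W$ be a CUSUM noise and let $f\le L$ be a deterministic density. Uniformly over Frobenius-unit $V$ in the span of the odd rational filters applied to $Y$, we have $\operatorname{Var}_fg_V=1+o_P(1)$ and $V_{00}=o_P(1)$.*

*Proof.* The filters are linearly independent in $L^2(\sigma)$. By polarization, it suffices to treat $V=h(Y)/\sqrt d$ for a fixed odd $h$ in their span with $\sigma(h^2)=1$.

Let $V_1,\dots,V_k$ be independent copies of $V$. They satisfy $\|V_i\|\le C/\sqrt d$ and $\|V_i\|_{\rm F}\to1$ in probability. The matrix $h(Y)-h(W)$ has bounded norm and rank $O(r)$, so $\|h(Y)-h(W^\circ)\|_{\rm F}=o_P(\sqrt d)$. Since $\sigma(h)=0$, applying (8) in the coordinate basis shows that the diagonal of $V_i$ has Frobenius norm $o_P(1)$. Applying (8) in an eigenbasis of $V_j$ shows that $\langle V_i,V_j\rangle=o_P(1)$ for $i\ne j$. The zeroth row of $V_i$ has norm at most $\|V_i\|$.

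Up to a negligible error in $L^2(\mu)$, each $g_{V_i}$ is thus a quadratic form with zero diagonal. A unit-variance form of this kind in bounded, centered, i.i.d. variables is asymptotically standard normal when its operator norm tends to zero (de Jong, 1987). By the Cramér–Wold device, the law of $(g_{V_1},\dots,g_{V_k})$ under $\mu$ tends to $N(0,I_k)$ in probability. Moments converge by (2).

The $2k$ functions $g_{V_i}$ and $(g_{V_i}^2-1)/\sqrt2$ are therefore asymptotically orthonormal in $L^2(\mu)$. Bessel's inequality and $\int f^2d\mu\le L$ give

$$
\sum_{i\le k}\Big\{(\mathbb E_fg_{V_i})^2+\tfrac12(\mathbb E_fg_{V_i}^2-1)^2\Big\}\le L+o_P(1).
$$

The summands are bounded and identically distributed, so each has expectation at most $L/k+o(1)$. Let $k\to\infty$. □

## C SCALAR LOCALIZATION AND THE UPPER BOUNDS

### C.1 The window and the scalar stage

Suppose $\eta/n\to\tau$. Direct calculation gives $\mathbb EY_t=(\alpha(t)+o(1))\Theta$, where $\alpha(t)=\exp(-|\operatorname{logit}t-\operatorname{logit}\tau|/2)$. For large $K$ and almost every $\upsilon$, the function $\alpha$ has a unique maximizer $t^*$ on the grid, and $|t^*-\tau|\le1/K$. We condition on such a $\upsilon$.

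**Lemma C.1 (Window selection).** *Under the assumptions of Theorem 3.1(b) and for large $K$, $\mathbb P(\hat t=t^*)\to1$. If only the middle term of (6) is used, the same conclusion holds whenever $f_j\le L$ and $\|\Theta\|_{\rm F}\to\infty$.*

*Proof.* By (2), a CUSUM noise satisfies $\operatorname{Var}\langle W,A\rangle\le2L\|A\|_{\rm F}^2/d$. Also $\mathbb E\|W\|_{\rm F}^2\le Cd$. Hence

$$
\operatorname{tr}Y_t=(\alpha(t)+o(1))\operatorname{tr}\Theta+O_P(1),\qquad
\langle Y_t^{\rm o},Y_t^{\rm e}\rangle=\big(\tfrac12\alpha(t)^2+o_P(1)\big)\|\Theta\|_{\rm F}^2+O_P(1).
$$

This proves the second claim. It also shows that the first two terms of (6) favor $t^*$ over any other grid point by at least $c(|\operatorname{tr}\Theta|+\|\Theta\|_{\rm F}^2)-O_P(1)$.

When $\beta\to0$, Lemma B.1 gives $\max(\|Y_t\|,2)=(1+o_P(1))\chi(\alpha(t)\|\Theta\|)$. If $\|\Theta\|<1$, the third term of (6) vanishes at every grid point with probability tending to one. In that case $J\to\infty$ and (5) force $|\operatorname{tr}\Theta|+\|\Theta\|_{\rm F}^2\to\infty$. If $\|\Theta\|\ge1+2\epsilon$ and $K$ is large, the third term favors $t^*$ by at least $cd$. □

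We may therefore analyze the estimator with the deterministic window centered at $t^*$. The pilot, held-out and window observations are then independent. Each side outside the window is pure, and $\eta$ is at least $n/(2K)$ from both ends of the window.

**Lemma C.2 (Scalar stage).** *Put $\bar\rho=\|\Pi D\|_{\rm F}$ and $\bar V=\Pi D/\bar\rho$. Condition on a sequence of pilots with $n\bar\rho^2\to\infty$. Then $\hat\rho/\bar\rho\to1$ in probability and $\hat\eta-\eta=O_P(\bar\rho^{-2})$. If also $\bar\rho\to0$ and $\operatorname{Var}_{f_j}g_{\bar V}\to1$ for $j=0,1$, then $\hat\rho^{\,2}(\hat\eta-\eta)\Rightarrow\mathcal Z$.*

*Proof.* The range of $\Pi$ has bounded dimension. By (2), the projected errors of both held-out feature averages are $O_P(n^{-1/2})=o_P(\bar\rho)$. Therefore $\|\hat V-\bar V\|_{\rm F}=o_P(1)$, $\hat\rho/\bar\rho\to1$, and $\hat\nu_j=\mathbb E_{f_j}g_{\hat V}+o_P(\bar\rho)$.

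Condition also on the held-out data. The processes $\ell(\eta\pm k)-\ell(\eta)$ are independent random walks. Their steps have mean $-(1/2+o(1))\bar\rho^2$, and their centered steps are $\hat\rho$ times variables covered by (2). Since $\bar\rho\le2\sqrt L$, there is a fixed $c>0$ for which

$$
\exp\big\{c\,[\ell(\eta\pm k)-\ell(\eta)+k\bar\rho^2/4]\big\}
$$

is a supermartingale. Its maximal inequality gives

$$
\ell(t)-\ell(\eta)\le O_P(1)-\bar\rho^2|t-\eta|/4\quad\text{simultaneously for }t\in\mathcal W. \tag{14}
$$

Kolmogorov's inequality gives $\ell(t)-\ell(\eta)\ge-O_P(1)$ simultaneously for $|t-\eta|\le\bar\rho^{-2}$. Substituting both bounds in (7) proves the rate.

Under the additional assumptions, Donsker's theorem for triangular arrays shows that $\ell(\eta+\lfloor u/\bar\rho^2\rfloor)-\ell(\eta)$ converges to $\mathbb B(u)-|u|/2$ on compact sets. By (14), the tails of both sums defining $\hat\eta-\eta$ are uniformly negligible. The limit follows. □

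Setting $(0,0)$ entries to zero preserves inner products with $D$ and cannot increase norms. We may therefore bound $\bar\rho$ from below using the unmodified filters.

### C.2 Proof of Theorem 3.1(b)

The pilot CUSUM has mean $\alpha\Theta$ with $1-C/K\le\alpha\le1$, and its noise is regular. For large $K$, (4) shows that $|\alpha\theta_a|\ge1+\epsilon$ exactly when $|\theta_a|>1$. Apply Lemma B.2 to $\alpha\Theta$, with accuracy $\delta'$. By (5) and $J\to\infty$,

$$
\langle\alpha\Theta,h_k(Y)\rangle=s_k+O(\delta'+1/K)\sqrt J\qquad(k\le k_0)
$$

with probability tending to one.

If $J_{\rm out}>0$, put $B=\xi_K(Y)/\|\xi_K(Y)\|_{\rm F}$. By (13), $d\langle\alpha\Theta,B\rangle^2\ge(1-C/K-o_P(1))J_{\rm out}$. Since $B$ has rank at most $r$, its inner product with $d^{-1/2}h_k(Y)$ is $O(\sqrt{r/d})$.

The matrices $d^{-1/2}h_k(Y)$, together with $B$ when it is present, thus have Gram matrix $I+O(\delta')$. Bessel's inequality gives

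$$
2N\bar\rho^2=d\|\Pi\Theta\|_{\rm F}^2\ge J_{\rm out}+\sum_{k\le k_0}s_k^2-O(\delta'+1/K)J .
$$

By (5), $\sum_{k>k_0}s_k^2\le C(1-2\epsilon)^{2k_0}J$. Choose $k_0$, then $\delta'$, then $K$, so that $\bar\rho\ge(1-\delta/2)\rho$ with probability tending to one.

Finally, $\bar\rho\le\kappa\to0$. Because $\bar V_{00}=0$, we have $\operatorname{Var}_\mu g_{\bar V}=1$. Cauchy–Schwarz and (2) give $\operatorname{Var}_{f_j}g_{\bar V}=1+O(\beta)$. Lemma C.2 proves both limits. They hold along every admissible sequence of models, so the risk bound is uniform. □

### C.3 Upper bounds in Theorem 3.2

Modify the estimator in two places. Use only the middle term of (6). If $\|\xi_K(Y)\|_{\rm F}^2\ge r/K$, use only the outlier filter; otherwise use only the odd rational filters.

Take any sequence from $\mathcal P$ and pass to a subsequence on which $\eta/n$ converges. Lemma C.1 applies at that limit. In this proof, write the pilot mean as $\Theta=\sqrt{2\vartheta N/d}\,D$, where $1-C/K\le\vartheta\le C$. Then $\|\Theta\|_{\rm F}^2\ge(\vartheta\lambda-o(1))r$.

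Fix $\epsilon\in(0,1/2)$, with $(1+\epsilon)^2<\lambda$ if $\lambda>1$. Put $S_+=\sum_{|\theta_a|\ge1+\epsilon}\theta_a^2$ and $x=\|\xi_K(Y)\|_{\rm F}$. A Lipschitz function acts on symmetric matrices with the same Lipschitz constant in Frobenius norm. Hence $\|\xi_K(Y)-\xi_K(\Theta+W^\circ)\|_{\rm F}=O_P(1)$, and (13) gives

$$
x\ge c_\epsilon\sqrt{S_+}-O_P(1). \tag{15}
$$

**The outlier branch.** Here $x\ge\sqrt{r/K}\to\infty$. Since $\|\Theta\|_{\rm F}^2\le4r+S_+$, (15) gives $\|\Theta\|_{\rm F}=O_P(x)$. Using (13) again,

$$
\langle\Theta,\xi_K(Y)\rangle\ge(1-o_P(1))x^2-O_P(x).
$$

Thus $\bar\rho^2\ge c\,rd/(Kn)\ge c'\kappa^2/K$. Lemma C.2 gives error $O_P(\kappa^{-2})$, which is $o_P(\rho_*^{-2})$ when $\lambda<1$.

**The bulk branch.** Up to an event of vanishing probability, (15) implies $S_+\le Cr/K$ on this branch. If $\lambda>1$ and $K$ is large, this contradicts $S_+\ge(\vartheta\lambda-(1+\epsilon)^2-o(1))r$. The upper bound in (b) follows.

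Let $\lambda<1$. In the notation of Lemma B.2,

$$
s_2\ge(\vartheta\lambda-C/K)r,\qquad|s_1|+s_2\le6r,\qquad s_+\le Cr/K,\qquad\|\Theta\|_{\rm F}=O(\sqrt r).
$$

Jensen's inequality gives $s_{2j}\ge r(s_2/r)^j$. Lemma B.2 and Bessel's inequality for the odd functions $h_{2j}$ yield

$$
\bar\rho^2\ge\frac{r^2}{2\vartheta N}\Big\{\sum_{1\le j\le k_0/2}(\vartheta\lambda)^{2j}-O(\delta+1/K)\Big\}
\ge\frac{r^2}{2N}\Big\{\sum_{1\le j\le k_0/2}\lambda^{2j}-O(\delta+1/K)\Big\}.
$$

Since $\rho_*^2\sim(r^2/2N)\sum_{j\ge1}\lambda^{2j}$, this lower bound can be made arbitrarily close to $\rho_*^2$ in ratio. On this branch $\bar\rho\le\|D\|_{\rm F}=O(\kappa)\to0$, and Lemma B.3 gives unit limiting variances. Lemma C.2 therefore gives the limit $\mathcal Z$ at scale $\bar\rho^{-2}$. Combining the two branches proves $\limsup_n\mathfrak R_M\le16\zeta(3)$ for every $M$. □

## D HOW MUCH ANY METHOD CAN LEARN ABOUT THE JUMP

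### D.1 The posterior mean in a Gaussian matrix experiment

**Proposition D.1.** *Let $S=U\Lambda U^\top$, where $U$ is a uniformly random $d\times r$ frame, $r=o(d)$, and $\Lambda=\operatorname{diag}(\theta_a)$ satisfies (4). Observe $Y=S+W$, where $W$ is an independent symmetric matrix with density proportional to $\exp(-d\|W\|_{\rm F}^2/4)$. Then*

$$
d\,\mathbb E\big\|\mathbb E[S\mid Y]\big\|_{\rm F}^2=(1+o(1))J+o(1).
$$

*Proof.* **A good event.** For Lipschitz $h$, rotation invariance and the semicircle law give $\mathbb Eh(W)=(\sigma(h)+o(1))I$. Gaussian concentration and a net show that any fixed deviation of $U^\top h(W)U$ or $d^{-1}\operatorname{tr}h(W)$ has probability at most $e^{-cd}$. The same holds for any fixed excess of $\|W\|$ over two. A diagonal argument gives events $\Omega$, with $\mathbb P(\Omega^c)\le d^{-16}$, on which these limits hold uniformly. On $\Omega$, the conclusions of Lemma B.1 hold with deterministic $o(1)$ terms, and $\|U^\top WU\|=o(1)$.

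Write $\mathbb E_Y$ for posterior expectation. Call $Y$ good if $\mathbb E_Y[(1+\|W\|)\mathbf 1_{\Omega^c}]\le d^{-4}$. By Cauchy–Schwarz and Markov's inequality, this fails with probability $O(d^{-4})$. By (5), bad $Y$ contribute $O(d^{-3}\|\Lambda\|_{\rm F}^2)=o(J+1)$. A good $Y$ gives $\Omega$ positive posterior probability, so its eigenvalues satisfy Lemma B.1(b) and the semicircle law.

Fix a good $Y$ and work in its eigenbasis. The posterior has density proportional to $\exp(d\operatorname{tr}(YS)/2)$ relative to the prior. It is invariant under coordinate sign changes, so $\mathbb E_YS$ is diagonal.

**Outliers.** There is one outlier for each $|\theta_a|>1$. At the corresponding index $i$, Lemma B.1 gives

$$
\mathbb E_YS_{ii}=(1+o(1))(\theta_a-1/\theta_a)+O(d^{-4}\|\Lambda\|).
$$

These indices contribute $(1+o(1))J_{\rm out}$. All other eigenvalues satisfy $|y_i|\le2+o(1)$.

**An exact identity.** Let $\phi(0)=0$ and $i\ne j$. Conjugating $S$ by $\exp\{t(e_ie_j^\top-e_je_i^\top)\}$ preserves the prior. At $t=0$, the derivative of $\phi(S)_{ij}$ is $\phi(S)_{jj}-\phi(S)_{ii}$, and that of $\operatorname{tr}(YS)$ is $2(y_i-y_j)S_{ij}$. Integration by parts gives

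$$
\mathbb E_Y[\phi(S)_{ii}-\phi(S)_{jj}]=d(y_i-y_j)\,\mathbb E_Y[S_{ij}\phi(S)_{ij}].
$$

Sum over $j$, divide by $d$, and substitute $Y=S+W$ in $SY\phi(S)$. With $P_i(\theta)=1-y_i\theta+\theta^2$,

$$
\mathbb E_Y\,(P_i\phi)(S)_{ii}=\frac1d\sum_a\phi(\theta_a)-\mathbb E_Y\,(SW\phi(S))_{ii}. \tag{16}
$$

**The bulk.** If $|y_i|\le2+o(1)$, separation gives $P_i(\theta_a)\ge c(1+\theta_a^2)$. Suppose $|\phi(\theta)|\le C\min(1,|\theta|)$ on the spectrum of $S$. Both $Se_i$ and $\phi(S)e_i$ lie in the range of $U$. On $\Omega$, therefore,

$$
|(SW\phi(S))_{ii}|\le C\|U^\top WU\|\,(S^2)_{ii}=o(1)\,(S^2)_{ii}.
$$

The complement of $\Omega$ contributes $O(d^{-4}\|\Lambda\|)$ to (16).

First take $\phi=\theta^2/P_i$ and absorb the error term into the left side. By (5), this gives $d\,\mathbb E_Y(S^2)_{ii}=O(\sqrt J+1)$. Next take $\phi=\theta/P_i$. By (5), terms with $|\theta_a|>1$ sum to $o(\sqrt J)$. Uniformly over the bulk, we obtain

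$$
d\,\mathbb E_YS_{ii}=\psi(y_i)+o(\sqrt J+1),\qquad
\psi(y)=\sum_{|\theta_a|<1}\frac{\theta_a}{1-y\theta_a+\theta_a^2}=\sum_{k\ge1}s_ku_{k-1}(y).
$$

Near $[-2,2]$, both $\psi$ and $\psi'$ are bounded by $C(|s_1|+s_2)\le C\sqrt J$. The semicircle law now shows that the bulk contributes $\sigma(\psi^2)+o(J+1)=\sum_ks_k^2+o(J+1)$. □

### D.2 Transfer to independent observations

**Lemma D.2 (Comparison with white noise).** *Let $g$ be a function of a random parameter, with $\int g\,d\mu=0$ and $\|g\|_\infty\le\omega\le1/4$. Given the parameter, let $X_i$ be independent with densities $1+\phi_ig$, where $|\phi_i|\le1$ are known. Let $\mathsf G$ be $\{(1+4\omega)\sum\phi_i^2\}^{1/2}g$ observed in standard white noise on $L^2(\mu)$. For every bounded real function $\Psi$ of the parameter,*

$$
\mathbb E\big(\mathbb E[\Psi\mid X_1,X_2,\dots]\big)^2\le\mathbb E\big(\mathbb E[\Psi\mid\mathsf G]\big)^2 .
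$$

*Proof.* Start with one observation and an arbitrary prior. Center $\Psi$, and put $q(x)=\mathbb E[\Psi g(x)]$. Bayes' formula gives

$$
\mathbb E(\mathbb E[\Psi\mid X])^2=\int\frac{\phi^2q^2}{1+\phi\,\mathbb Eg}\,d\mu\le\frac{\phi^2\|q\|_2^2}{1-\omega}.
$$

If $q\ne0$, let $T$ be the coordinate of $\mathsf G$ along $q/\|q\|_2$. Linear regression on $T$ gives

$$
\mathbb E(\mathbb E[\Psi\mid\mathsf G])^2\ge\frac{\operatorname{Cov}(\Psi,T)^2}{\operatorname{Var}T}\ge\frac{(1+4\omega)\phi^2\|q\|_2^2}{1+(1+4\omega)\omega^2}\ge\frac{\phi^2\|q\|_2^2}{1-\omega}.
$$

For several observations, replace them one at a time by independent white-noise observations. At each step, apply the preceding inequality with the posterior given all other observations as the prior. At the end, the weighted sum $\mathsf G$ is sufficient. □

We now define the least favorable prior. Draw $S$ as in Proposition D.1 and put $D=\sqrt{d/(2N)}\operatorname{diag}(0,S)$. Let $P_2$ project onto polynomials of degree at most two, and set

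$$
e=g_D\mathbf 1\{|g_D|>\tfrac12C_0\kappa\log n\},\qquad g=g_D-e+P_2e,
$$
$$
f_0=1-(1-\tau)g,\qquad f_1=1+\tau g .
$$

For large $C_0$, (2) with $f=1$ gives $\|e\|_2\le\kappa n^{-6}$. Also $\|P_2e\|_\infty\le3d\|e\|_2$. Consequently

$$
P_2g=g_D,\qquad\|g\|_\infty\le\omega:=C_0\kappa\log n\to0,\qquad\|g-g_D\|_2\le\kappa n^{-6}.
$$

The first identity shows that $\int g\,d\mu=0$ and that the jump is exactly $D$. Thus $(f_0,f_1)\in\mathcal F$.

Give each observation from $f_0$ weight $(1-\tau)^2$ and each observation from $f_1$ weight $\tau^2$. The full sequence with $\eta=\lceil\tau n\rceil$ has total weight at most $N+1$.

**Corollary D.3.** *Assume (3) and (4), and fix a small $\delta>0$. For any labelled sample $\mathcal D$ of total weight at most $(1+\delta)N$, both $\mathbb E\|\mathbb E[D\mid\mathcal D]\|_{\rm F}^2$ and $\mathbb E\|\mathbb E[g\mid\mathcal D]\|_2^2$ are at most*

$$
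(1+C\delta+o(1))\rho^2+o(1/n).
$$

*Proof.* Apply Lemma D.2 to the entries of $D$. Increase the squared signal multiplier to $(1+2\delta)N$, which can only add information. Replacing $g$ by $g_D$ in the white-noise experiment changes the joint law by $O(n^{-5})$ in total variation. It therefore changes the Bayes squared error for $D$ by $O(\kappa^2n^{-5})$.

By the isometry, the resulting experiment is that of Proposition D.1 with spectrum $\sqrt{1+2\delta}\,\theta_a$. By (4) and (5), this spectrum is separated and its value of $J$ is at most $(1+C\delta)J$. Rescaling gives the bound for $D$. The bound for $g$ follows from $\|g-g_D\|_2\le\kappa n^{-6}$. □

## E LOCALIZATION LOWER BOUNDS

### E.1 Proof of Theorem 3.1(a)

Fix $M$ and a small $\delta$. Put $\eta_0=\lceil\tau n\rceil$ and $l=\lfloor M/\rho^2\rfloor$. Then $l\to\infty$ and $l=o(n)$. Use the prior of Appendix D.2, and independently draw $\eta-\eta_0$ uniformly from $\{0,\dots,l\}$. Clipping an estimator to $[\eta_0,\eta_0+l]$ does not increase its loss and makes the truncation inactive.

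**Stabilizing the posterior mean.** Let $\mathcal D_0$ be the observations outside $(\eta_0,\eta_0+l]$. Their labels do not depend on $\eta$. Form $\mathcal D_k$ by adding $k$ fresh batches, each with $l$ observations from $f_0$ and $l$ from $f_1$. Each batch has weight at most $l$. Put $\bar g_k=\mathbb E[g\mid\mathcal D_k]$.

The sequence $\mathbb E\|\bar g_k\|_2^2$ is nondecreasing. Corollary D.3 bounds it by $(1+C\delta+o(1))\rho^2$ for all $k\le\delta N/l-1$. This range of $k$ grows without bound, so it contains deterministic $k$ and $k+1$ with

$$
\mathbb E\|\bar g_{k+1}\|_2^2-\mathbb E\|\bar g_k\|_2^2=o(\rho^2). \tag{17}
$$

Give $\mathcal D_k$ to the estimator and write $\bar g=\bar g_k$.

**Reduction to known densities.** Fix $\eta$. Given $\mathcal D_k$ and the earlier window observations, the $i$th window observation has density $1+\phi_i\tilde g_i$. Here $\phi_i\in\{-(1-\tau),\tau\}$ is determined by $\eta$, and $\tilde g_i$ is the posterior mean of $g$ given those data.

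Jointly with $(g,\mathcal D_k)$, the earlier window observations have the law of a subset of batch $k+1$. Hence (17) gives

$$
\mathbb E\|\tilde g_i-\bar g\|_2^2=\mathbb E\|\tilde g_i\|_2^2-\mathbb E\|\bar g\|_2^2=o(\rho^2),
$$

uniformly in $i$ and $\eta$.

Compare with the law under which, given $\mathcal D_k$, the window observations are independent with densities $1+\phi_i\bar g$. By the chain rule and $\mathrm{KL}\le\chi^2$, the relative entropy is at most $2l\,o(\rho^2)=o(1)$. The loss is bounded, so Pinsker's inequality lets us compute the Bayes risk under this second law.

**The scalar risk.** Let $R_M(q)$ be the Bayes squared error for $u$ uniform on $[0,M]$ when one observes $\sqrt q\,\mathbf 1\{t>u\}\,dt+d\mathbb B(t)$ on $[0,M]$.

Given $\bar g$, the one-observation log likelihood ratio is $\log\{(1+\tau\bar g)/(1-(1-\tau)\bar g)\}$. It is bounded by $2\omega\to0$. Under the two densities it has means $\pm(1/2+o(1))\|\bar g\|_2^2$ and variances $(1+o(1))\|\bar g\|_2^2$. Along any sequence with $\|\bar g\|_2^2/\rho^2\to q<\infty$, Donsker's theorem gives convergence of the log likelihood process. The posterior mean is a bounded continuous functional of that process. Thus the conditional Bayes risk for $\rho^2(\eta-\eta_0)$ tends to $R_M(q)$.

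The function $R_M$ is nonincreasing, and Brownian scaling gives $R_M(q)=q^{-2}R_{qM}(1)$. For $q=1$ and true value $u$, the error of the posterior mean is the ratio defining $\mathcal Z$, with both integrals restricted to $[-u,M-u]$. Fatou's lemma gives $\liminf_MR_M(1)\ge16\zeta(3)$. For large $M$ and all $q\ge0$, therefore,

$$
R_M(q)\ge(1-\delta)\,16\zeta(3)\max(q,\tfrac12)^{-2}\ge(1-\delta)\,16\zeta(3)\,(3-2q).
$$

The last expression is negative for $q>3/2$. Compactness of $[0,3/2]$ thus gives the same lower bound, up to a uniform $o(1)$, for the conditional Bayes risk with $q=\|\bar g\|_2^2/\rho^2$. Take expectations and use $\mathbb E\|\bar g\|_2^2\le(1+C\delta+o(1))\rho^2$. Letting $n\to\infty$, $M\to\infty$ and $\delta\to0$ proves (a). □

### E.2 Proof of Theorem 3.1(c)

When $J$ is bounded, the bound in Corollary D.3 is at most $C/n$. Take $l=\lfloor cn\rfloor$ with $c$ small, and let $\eta\in\{\eta_0,\eta_0+l\}$. In either case the whole sequence has weight at most $(1+\delta)N$.

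Compare each mixture with the law that keeps $\mathcal D_0$ and fills the window with independent uniform observations. The same chain rule bounds the relative entropy by $\sum_i\mathbb E\|\tilde g_i\|_2^2\le Cc$. For small $c$, the two mixtures are within total variation $1/2$ of each other. Under one of them, any estimator errs by at least $l/2$ with probability at least $1/4$. □

### E.3 Lower bounds in Theorem 3.2

Use $2\lfloor r/2\rfloor$ eigenvalues of equal magnitude, half of each sign, with $\|D\|_{\rm F}=\kappa$. Then $\theta_a^2\to\lambda\ne1$, so (4) holds. The models in Theorem 3.1(a) belong to $\mathcal P$ for large $n$, because $L>1$ and $\tau<1/2$.

If $\lambda<1$, the odd power sums vanish and $J\sim r^2\lambda^2/(1-\lambda^2)$. Thus $\rho\sim\rho_*$. If $\lambda>1$, then $\rho\sim(1-1/\lambda)\kappa$. In both cases $J\to\infty$, and Theorem 3.1(a) gives the stated lower bound. □

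### E.4 Proof of Theorem 3.3

Use the prior of Appendix D.2, and let $\bar D$ be the posterior mean of $D$. Then

$$
\mathbb E\langle D,\tilde V\rangle=\mathbb E\langle\bar D,\tilde V\rangle\le(\mathbb E\|\bar D\|_{\rm F}^2)^{1/2}.
$$

Corollary D.3, with $\delta$ arbitrary, proves the first claim.

Suppose all $|\theta_a|<1$, and fix a small $\delta>0$. Let $Y$ be the CUSUM at the true split. Put

$$
h=J^{-1/2}\sum_{k\le k_0}s_kh_k,\qquad V^\circ=h(Y)/\max\{\sqrt d,\|h(Y)\|_{\rm F}\}.
$$

For large $k_0$ and sufficiently accurate $h_k$, Lemma B.2 and (5) give $\langle D,V^\circ\rangle\ge(1-\delta)\rho$ with probability tending to one. Moreover $\|V^\circ\|\le C/\sqrt d$, so $|\langle V^\circ,\tilde V\rangle|\le C\sqrt{r'/d}\to0$.

Add $\lfloor\delta N/2\rfloor$ fresh observations from each density. For $V\in\{V^\circ,\tilde V\}$, they estimate $\langle D,V\rangle$ with mean absolute error $O(n^{-1/2})=o(\rho)$. Multiply each $V$ by the sign of its estimate. After this change,

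$$
\mathbb E\langle D,V\rangle\ge\mathbb E|\langle D,V\rangle|-o(\rho).
$$

Let $\bar D$ now be the posterior mean given the enlarged sample. Near-orthogonality, Jensen's inequality and Corollary D.3 give

$$
(\mathbb E\langle D,V^\circ\rangle)^2+(\mathbb E\langle D,\tilde V\rangle)^2\le(1+o(1))\,\mathbb E\|\bar D\|_{\rm F}^2\le(1+C\delta+o(1))\rho^2 .
$$

The first term is at least $(1-\delta-o(1))^2\rho^2$. Hence $\limsup\mathbb E|\langle D,\tilde V\rangle|/\rho\le C\sqrt\delta$, and $\delta$ is arbitrary. □
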